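\documentclass{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newenvironment{example}{\medskip\noindent{\em Example:}}{\medskip}
\newenvironment{proof}{\noindent{\em Proof.}}{\hfill$\Box$\medskip}

\def\ra{\rightarrow}
\def\fa{\forall}
\def\val{\mathrm{val}}
\def\tow{\mathrm{tow}}
\newcommand{\h}[1]{\mathsf{#1}}

\begin{document}

\title{The size of the proofs of positive formulae and of their grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dowek and Jiang have described the $\beta$-normal $\eta$-long proofs of a
positive formula of minimal predicate logic by a context-free grammar of
schemes. We determine how small these proofs and grammars can be, in the worst
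case over provable formulae of size at most $n$. The least height of a proof is
$2^{2^{2^{\Theta(n)}}}$. The least size of a proof is one exponential higher,
and so is the least size of a regular tree grammar that generates only schemes
of the formula and at least one. In contrast, a context-free grammar that
generates all the schemes needs a tower of exponentials of height $\Theta(n)$,
even if all variable names are forgotten. The same bounds hold for the positive
types of System F.
\end{abstract}

\section{Introduction}

When the proofs of a formula are described by a grammar, two questions of size
arise. We may ask how large the first proof produced by the grammar has to be,
and how large the grammar itself has to be.

In minimal propositional logic, both answers are elementary. The search space
contains exponentially many sequents, and the grammars of Takahashi, Akama, and
Hirokawa \cite{TAH} and of Broda and Damas \cite{BD} describe the normal proofs
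once the hypotheses of the same type have been given the same name.

The situation changes when positive quantifiers are allowed. Provability is
still decidable, as shown by Mints \cite{Mints} and, by other methods, by Dowek
and Jiang \cite{bracket} and, for System F, by Rummelhoff \cite{Rummelhoff}.
Moreover, Dowek and Jiang \cite{DJ} have built a context-free grammar of
{\em schemes}, from which all the normal proofs can be recovered. But its
non-terminals are sequents with nested brackets, and the direct count of these
sequents costs one exponential for each level of nesting. The same count is the
obvious bound on the height of a shortest proof.

Schubert, Urzyczyn, and Walukiewicz-Chrz\k{a}szcz have shown that provability
of positive formulae is hard for co-2-NEXPTIME \cite{hard}, by simulating
computations of doubly exponential length. They have also shown that a variant
of the problem, where the use of eigenvariables is restricted, is not
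elementary \cite{restricted}. This has led to the conjecture, recorded in
\cite{SUZ}, that the problem itself is not elementary. Under this conjecture,
neither shortest proofs nor grammars would have an elementary bound. We do not
know of earlier work determining the size of either.

In this paper, we answer both questions, and the answers are different. Write
$\exp_0(n)=n$, $\exp_{k+1}(n)=2^{\exp_k(n)}$ and $\tow(k)=\exp_k(1)$. All
proofs are $\beta$-normal $\eta$-long, and the only logical symbols are $\ra$
and $\fa$.

First, we construct a provable positive formula of size $O(r)$ all of whose
proofs have height at least $\exp_3(r)$, and all of whose schemes have at least
$\exp_4(r)$ distinct subterms (Theorem \ref{lower}). The formula expresses a
pigeonhole principle. Then, we show that no example does essentially better:
every provable positive formula of size $n$ has a proof of height
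$\exp_3(O(n))$ and of size $\exp_4(O(n))$ (Theorem \ref{upper}). In particular,
bounded proof search decides this fragment in elementary time, contrary to the
conjecture. Finally, we show that the tower cannot be avoided when all the
schemes are wanted: there are positive formulae of size $O(k)$ for which every
context-free grammar of schemes has size at least $\tow(k-1)$, for large $k$
(Theorem \ref{tower}). This holds for every way of naming variables in schemes.

Some of our tools are known. The reading of proofs as strategies is standard,
see for instance \cite{games}. The representation of contexts as trees is that
of the brackets of \cite{bracket} and of the automata of \cite{hard,restricted}.
Coding large numbers by nested objects goes back to Stockmeyer
\cite{Stockmeyer}. The exchange argument of Section \ref{sec:tower} is the one
used by Filmus \cite{Filmus} for the language of squares, after Ellul, Krawetz,
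Shallit, and Wang \cite{EKSW}.

\section{Proofs, schemes and plays}

\subsection{Positive formulae}

Atomic formulae are both {\em positive} and {\em negative}. The formula
$A\ra B$ is positive if $A$ is negative and $B$ positive, and negative if $A$
is positive and $B$ negative. The formula $\fa x~A$ is positive if $A$ is, and
it is never negative.

Thus, a negative formula has the form $A_1\ra\dots\ra A_m\ra P$, with positive
{\em premises} $A_i$ and an atomic {\em head} $P$. A positive formula is a
sequence of quantifiers and negative {\em hypotheses}, followed by an atomic
{\em target}. If $\Gamma$ is a list $H_1,\dots,H_m$, we write $\Gamma\ra B$ for
$H_1\ra\dots\ra H_m\ra B$. The size $|A|$ is the number of symbols of $A$, each
variable counting for one. Bound variables are tacitly renamed apart. The
{\em pieces} of $A$ are its subformulae, taken without substitution.

In our examples, as in \cite{DJ}, we write $X$ for $\varepsilon(X)$, where
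$\varepsilon$ is a fixed unary predicate symbol.

A {\em proof} is a proof-term of the system LJ$^+$ of \cite{DJ}. This system has
the right rules for $\ra$ and $\fa$, which build abstractions, and one left
rule. The left rule derives $\Delta\vdash(\alpha~t_1\dots t_m):P$, for atomic
$P$, when $\Delta$ contains $\alpha:A_1\ra\dots\ra A_m\ra P$ and
$\Delta\vdash t_i:A_i$ for all $i$. The {\em height} of a proof is the largest
number of left rules on a branch. Its {\em size} is its number of abstractions
and variable occurrences. We omit type annotations.

\subsection{Schemes and shapes}

Each hypothesis in a proof of $A$ is an instance of a piece of $A$. Choose one
canonical proof variable for each piece. The {\em erasure} of a proof is
obtained by replacing each proof variable by the canonical variable of its
piece, and each eigenvariable by the bound variable it comes from. The
{\em schemes} of $A$ are defined in \cite{DJ} as the proof-terms of the calculus
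with brackets LJB. We need only the following fact about them.

\begin{proposition}\label{erasure}
The schemes of $A$ are the erasures of the proofs of $A$.
\end{proposition}

\begin{proof}
By Theorem 4.1 of \cite{DJ}, each proof belongs to ${\cal H}(\pi)$ for some
scheme $\pi$. By Definition 4.7 of \cite{DJ}, the terms of ${\cal H}(\pi)$ are
obtained from $\pi$ by renaming variables, and their erasure is $\pi$.

Conversely, by induction on a derivation of $\Gamma\vdash\pi:B$ in LJB, each
flattening of $\Gamma\vdash B$ has a proof with erasure $\pi$. Indeed, before
cleaning, the rules of LJB act on flattenings as those of LJ$^+$. Up to
renaming, cleaning can only delete hypotheses from a flattening, and a proof
remains a proof when they are put back.
\end{proof}

The {\em shape} of a proof or of a scheme is the word obtained by writing each
abstraction as the single letter $\lambda$ and each variable occurrence as
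$\bullet$, keeping the parentheses of applications.

The {\em size} of a grammar is the total length of its rules. In a {\em regular
tree grammar}, such as the grammar of \cite{DJ}, the right hand sides are terms
whose leaves may be non-terminals.

\subsection{Proofs as strategies}

After all possible right rules have been applied, with fresh eigenvariables, a
sequent has an atomic {\em goal}. Two players then proceed as follows. Prover
selects a hypothesis whose head is the goal. Opponent selects one of its
premises. The quantifiers of this premise are instantiated with fresh
variables, its hypotheses are added to the context, and its target becomes the
goal. Prover wins when he selects a hypothesis without premises. He loses if he
cannot move or if the play is infinite. A proof is exactly a winning strategy
for Prover, and its branches are the plays that follow this strategy.

\section{A formula that has only large proofs}

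A {\em word of order $j$} is a map $u:\{0,1\}^j\ra\{0,1\}$. Its arguments
$i=(i_j,\dots,i_1)$ are called {\em addresses}. A word of order $0$ is a bit,
and a word of order $j>0$ consists of two halves $u^0,u^1$ of order $j-1$,
selected by $i_j$.

We construct a formula in which Opponent repeatedly supplies a function from
the words of order $r$ to bits, and Prover wins when she supplies the same
function twice.

\subsection{Writing and reading words}

As hypotheses are never removed, Prover could try to write two different bits
at the same address. The construction below prevents this. We use variables
$O$, $I_j^0$, $I_j^1$ and blocks of variables
$\bar X_j=S_j,M_j,D_j,C_j,R_j,L_j^0,L_j^1$. The writing of a word starts at the
goal $S_j$, is half done at $M_j$ and is done at $D_j$. Its reading starts at
$R_j$.

\begin{definition}[Cells]
For $j>0$, define two lists of formulae, called {\em wirings},
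$$\begin{array}{lllll}
\Omega_j^0&=&S_{j-1}\ra S_j,&M_j\ra D_{j-1},&R_{j-1}\ra L_j^0\\[2pt]
\Omega_j^1&=&S_{j-1}\ra M_j,&D_j\ra D_{j-1},&R_{j-1}\ra L_j^1
\end{array}$$
and, for a list $\Theta$, let $\h{new}_j(\Theta)$ be the formula
$$\Big(\fa\bar X_{j-1}~\big(\Theta\ra((\Omega_j^0\ra S_j)\ra C_{j-1})\ra
((\Omega_j^1\ra S_j)\ra C_{j-1})\ra C_{j-1}\big)\Big)\ra S_j$$
The lists $\Gamma_j$ and $\Gamma'_j$ are
$$\begin{array}{lll}
\Gamma_0&=&(((I_0^0\ra O)\ra R_0)\ra D_0)\ra S_0,\quad
(((I_0^1\ra O)\ra R_0)\ra D_0)\ra S_0\\[2pt]
\Gamma_j&=&\h{new}_j(\Gamma_{j-1}),\quad
(I_j^0\ra L_j^0)\ra(I_j^1\ra L_j^1)\ra R_j\\[6pt]
\Gamma'_0&=&((I_0^0\ra R_0)\ra D_0)\ra((I_0^1\ra R_0)\ra D_0)\ra S_0\\[2pt]
\Gamma'_j&=&\h{new}_j(\Gamma'_{j-1}),\quad I_j^0\ra L_j^0\ra R_j,\quad
I_j^1\ra L_j^1\ra R_j
\end{array}$$
A {\em P-cell} (resp. {\em O-cell}) of order $j$ is an instance of $\Gamma_j$
(resp. $\Gamma'_j$) in a context, with its own eigenvariables for $\bar X_j$.
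The cells created by its hypothesis $\h{new}_j$ are its {\em subcells}.
\end{definition}

These lists consist of negative formulae and have size $O(j+1)$. In the
contexts we consider, the only hypotheses with head $S_j$, $M_j$, $R_j$ or
$L_j^b$ are those of the cell and those added while it is being written. The
only hypotheses with head $I_l^b$ are atomic.

A cell is {\em entered} when its variable $S_j$ first becomes the goal. A cell
of order $0$ {\em holds} the bit $e$ if exactly one hypothesis with head $R_0$
has been added, and this hypothesis mentions $I_0^e$. A cell of order $j>0$
holds $u$ if, for each $b$, exactly one subcell wired by $\Omega_j^b$ has been
entered, and this subcell holds $u^b$.

\begin{proposition}[Writing]\label{write}
When a cell of order $j$ is entered, Prover can force the goal to become its
variable $D_j$, and he cannot win before this happens. At that moment the cell
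holds a word. In a P-cell, Prover can obtain any word he wishes, and the word
is determined by the sequence of pieces he has used. In an O-cell, Opponent can
ensure that it is any word she has chosen beforehand.
\end{proposition}

\begin{proof}
By induction on $j$. For $j=0$, one move is played, and the bit is selected by
Prover in $\Gamma_0$ and by Opponent in $\Gamma'_0$.

Let $j>0$. At the goal $S_j$, Prover may use $\h{new}_j$. This creates a
subcell and sets the goal to its variable $C_{j-1}$. He then selects one wiring
and the goal is $S_j$ again. This $C_{j-1}$ is never a goal afterwards, so each
subcell has exactly one wiring.

His only other move at $S_j$ is to enter a subcell wired by $\Omega_j^0$. By
induction hypothesis, the play can go on only by writing a word in it and
reaching its variable $D_{j-1}$. The only hypothesis with this head leads to
$M_j$. There, he must enter a subcell wired by $\Omega_j^1$. A second word is
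written, and the only continuation leads to $D_j$. To force this outcome, he
begins by creating one subcell with each wiring.
\end{proof}

For an address $i$ and a bit $e$, let
$I(i,e)=\{I_j^{i_j},\dots,I_1^{i_1},I_0^e\}$.

\begin{proposition}[Reading]\label{read}
Suppose that the goal is the variable $R_j$ of a cell holding $u$.
\begin{enumerate}
\item In a P-cell, Prover can force the play to reach the goal $O$, the added
hypotheses being $I(i,u(i))$ for some address $i$. For each $i$, Opponent can
ensure that this happens with the address $i$, unless Prover loses before.
\item In an O-cell, if the hypotheses $I_l^b$ with $l\le j$ in the context are
exactly those of $I(i,e)$, then Prover has a winning strategy if and only if
$u(i)=e$.
\end{enumerate}
\end{proposition}

\begin{proof}
In a cell of order $l$ that has not been entered, Prover loses from $R_l$: there
is no hypothesis with head $R_0$ if $l=0$, and none with head $L_l^b$ if $l>0$.
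So, from $L_j^b$, he must go to the variable $R_{j-1}$ of the subcell holding
$u^b$.

Both statements follow by induction on $j$, the case $j=0$ being immediate. In
a P-cell, Opponent selects $b$, the hypothesis $I_j^b$ is added and the goal is
$L_j^b$. In an O-cell, Prover selects $b$ and must prove both $I_j^b$ and
$L_j^b$, which requires $b=i_j$.
\end{proof}

\subsection{Tables}

\begin{definition}[The formula $A_r$]
Let $r\ge1$ and let $\Gamma'$ be $\Gamma'_r$ where $S_r,D_r,R_r$ are renamed
$S,D,O$. Let
$$\begin{array}{lll}
\h{ask}&=&\big(\fa\bar X_r~(\Gamma_r\ra(((R_r\ra T_0)\ra Y)\ra
((R_r\ra T_1)\ra Y)\ra D_r)\ra S_r)\big)\ra Y\\[2pt]
\h{old}&=&((T_0\ra T'_0)\ra(T_1\ra T'_1)\ra S)\ra Q'\\[2pt]
\h{store}&=&(\h{old}\ra Q)\ra Y\\[2pt]
\h{claim}&=&((T_0\ra T'_0\ra D)\ra(T_1\ra T'_1\ra D)\ra Q')\ra Y\\[2pt]
\h{table}&=&\big(\fa Y\fa T_0\fa T_1~(\h{ask}\ra\h{store}\ra\h{claim}\ra Y)\big)\ra Q
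\end{array}$$
The formula $A_r$ is the universal closure of $\Gamma'\ra\h{table}\ra Q$.
\end{definition}

This formula is positive and has size $O(r)$. Its plays go as follows. At the
goal $Q$, Prover must use $\h{table}$. We say that he opens a {\em table}, which
is a set of pairs, initially empty. At the goal $Y$ of this table, he has three
moves.
\begin{itemize}
\item With $\h{ask}$, he writes a word $u$ of order $r$ in a new P-cell. At
$D_r$, Opponent selects a bit $b$, the hypothesis $R_r\ra T_b$ is added and the
goal is $Y$ again. We say that $(u,b)$ is added to the table.
\item With $\h{store}$, he adds $\h{old}$ and returns to $Q$. The table is now
{\em stored}. Its variable $Y$ is never a goal again, so it no longer changes.
\item With $\h{claim}$, he goes to $Q'$. The goals $Q$ and $Y$ never occur again.
\end{itemize}
He cannot win without using $\h{claim}$, as the context contains no atomic
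hypothesis until then.

\begin{proposition}[Comparing tables]\label{compare}
After $\h{claim}$, Prover has a winning strategy if and only if there is a
stored table such that, for every word $w$ of order $r$, some pair $(w,b)$
belongs both to this table and to the current one.
\end{proposition}

\begin{proof}
At $Q'$, Prover must use the hypothesis $\h{old}$ of a stored table. This enters
the O-cell $\Gamma'$, where Opponent writes a word $w$ of her choice. At $D$,
Prover selects a bit $b$. Opponent then selects either the variable $T_b$ of
the current table or $T'_b$, from which the only move leads to the variable
$T_b$ of the selected stored table. So she chooses one of the two tables.
Prover must select a pair $(u,b)$ in it, and the goal becomes the variable
$R_r$ of a P-cell holding $u$. By Proposition \ref{read}, Opponent chooses an
address $i$, the goal becomes $O$, and Prover wins if and only if $w(i)=u(i)$.
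Hence he has a winning strategy from this $R_r$ exactly when $u=w$.
\end{proof}

\begin{theorem}\label{lower}
The formula $A_r$ is provable. Each of its proofs has height at least
$\exp_3(r)$. Each of its schemes has at least $\exp_4(r)$ distinct subterms. A
regular tree grammar that generates a non-empty set of schemes of $A_r$ has
size at least $\exp_4(r)$.
\end{theorem}

\begin{proof}
Call {\em function} a map from the words of order $r$ to bits, identified with
its graph. There are $\exp_3(r)$ functions. To win, Prover asks each word once
in each table, so that the table is a function. If it is equal to a stored
table, he uses $\h{claim}$, and otherwise $\h{store}$. He wins after opening at
most $\exp_3(r)+1$ tables.

Now let $t$ be any proof and $\pi$ its erasure. Consider the subterms $\rho$ of
$\pi$ whose head is the canonical variable of $\h{table}$. Each occurrence of
$\rho$ is reached by a play of $t$. A function is {\em known} at this
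occurrence if it is included in a table stored during this play. Let
$\kappa(\rho)$ be the set of functions known at all the occurrences of $\rho$.

We show that every set $E$ of functions has the form $\kappa(\rho)$. Starting at
the first goal $Q$, we build a play in which each table is included in some
element of $E$. When this play reaches an occurrence of $\rho$, we have
$\kappa(\rho)\subseteq E$. If equality holds, we stop. Otherwise, we take
$f\in E\setminus\kappa(\rho)$, and Opponent answers according to $f$ in the next
table.

Prover cannot end this table with $\h{claim}$. Indeed, there is an occurrence
of $\rho$ at which $f$ is not known. Follow the same path in $\rho$ from that
occurrence. The same pieces are used, so the same words are asked, by
Proposition \ref{write}, and the table obtained is again included in $f$. By
Proposition \ref{compare}, a claim could be won there only if a stored table
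included $f$, which is not the case. As $t$ is a winning strategy, the path
does not use $\h{claim}$.

So the table is stored and the play reaches a proper subterm of $\rho$ with the
same head. As $\pi$ is finite, we stop eventually, with $\kappa(\rho)=E$.

Thus $\pi$ has at least $\exp_4(r)$ distinct subterms. When $E$ is the set of
all functions, the play stores at least $\exp_3(r)$ tables, since each of them
includes at most one function. This gives the bound on the height. By
Proposition \ref{erasure}, every scheme is such a $\pi$.

Finally, in a regular tree grammar, keep for each productive non-terminal only
the first rule of one of its shortest derivations. The resulting grammar is
acyclic and generates a single term. Each subterm of this term is generated by
a subterm of a right hand side, so the grammar has size at least $\exp_4(r)$.
\end{proof}

\section{Bounding the shortest proof}

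One could hope to iterate this construction, using tables as the words of a
further level. In this section, we show that no such iteration is possible: if
Opponent can resist for a triply exponential number of moves, she can resist
forever. The induction needs a class of games slightly larger than those of
formulae.

\subsection{Systems}

\begin{definition}[System]
A {\em system of rank $k$} consists of finite sets of {\em sorts} and
{\em atoms}, each with a {\em level} in $\{0,\dots,k\}$, and a finite set of
{\em rules}. A rule has a sort, of some level $i$, a {\em head}, which is an
atom of level at least $i$, and a set of {\em premises}. A premise is a pair
$(\tau,b)$ of a sort of level $i-1$ and an atom of level at least $i-1$.

A {\em state of rank $k$} is a finite unordered tree labelled by sorts, whose
nodes at depth $l$ have level $k-l$. A {\em position} $(T,v,a)$ consists of such
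a state, a node $v$ and an atom $a$ of the level of $v$. The pair $(v,a)$ is the
goal. If $v$ is the root, we speak of a {\em root position} and write $(T,a)$.

A {\em move} from $(T,v,a)$ is a node $u$ of the subtree at $v$, together with a
rule that has the sort of $u$ and the head $a$. It has one {\em successor} for
each premise $(\tau,b)$: a new leaf of sort $\tau$ is attached to $u$, and the
goal becomes $(v',b)$, where $v'$ is the ancestor of this leaf that has the
level of $b$. A node counts as its own ancestor.
\end{definition}

We write $T\le T'$ if there is a map from $T$ to $T'$, not necessarily
injective, that preserves the root, the parent relation and the sorts. We write
$(T,v,a)\le(T',v',a)$ if such a map sends $v$ to $v'$. Two states or positions
are {\em equivalent} if each is below the other. If $p\le p'$, each move from
$p$ is mapped to a move from $p'$ with the same rule, and corresponding
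successors are again related by $\le$.

Let $U$ be an upward closed set of positions, considered as already won. The
{\em value} $\val(p)$ is the least number of moves in which Prover can force
the play to reach $U$ or to end with a move without successors. It is $\infty$
if there is no such number. Thus $\val(p)=0$ if and only if $p\in U$ and, for
$h\ge1$, $\val(p)>h$ if and only if $p\notin U$ and each move from $p$ has a
successor of value at least $h$. The value is antitone: $p\le p'$ implies
$\val(p)\ge\val(p')$.

\begin{definition}[The system of a formula]
The sorts of a positive formula $A$ are $A$ and, inductively, the occurrences
of the premises of the hypotheses of a sort. Let $d$ be the depth of the tree
they form. The sort $A$ has level $d$, and the premises of the hypotheses of a
sort of level $i$ have level $i-1$. A sort {\em owns} the variables bound in its
leading sequence of quantifiers and hypotheses.

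The atoms are the atomic pieces of $A$. The level of an atom is the least level
of an owner of one of its variables, or $d$ if there is none. Each hypothesis
$A_1\ra\dots\ra A_m\ra P$ of a sort $\sigma$ gives a rule with sort $\sigma$,
head $P$, and premises $(A_i,b_i)$, where $b_i$ is the target of $A_i$. The
{\em initial position} has a single node, of sort $A$, and its atom is the
target of $A$.
\end{definition}

\begin{example}
Let $A=(B\ra Q)\ra Q$ and $B=\fa y~((P(y)\ra Q)\ra P(y)\ra Q)$. The sorts are
$A$, $B$ and the premise of $P(y)\ra Q$, with levels $2$, $1$ and $0$. The atom
$Q$ has level $2$ and the atom $P(y)$ has level $1$. A state has one child of
the root for each eigenvariable introduced for $y$.
\end{example}

\begin{proposition}\label{system}
The plays of $A$ are those of its system from the initial position, with
$U=\varnothing$. In particular, the value of this position is the least height
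of a proof of $A$, or $\infty$ if there is none.
\end{proposition}

\begin{proof}
Each node stands for one application of the right rules to its sort, and
carries fresh eigenvariables for the variables this sort owns. Let $\theta_u$ be
the substitution given by $u$ and its ancestors. The position $(T,v,a)$ stands
for the sequent whose goal is $\theta_va$ and whose hypotheses are the
$\theta_uH$, for $u$ in $T$ and $H$ a hypothesis of the sort of $u$.

Let $a'$ be the head of $H$. We check that $\theta_ua'=\theta_va$ if and only if
$a'=a$ and $v$ is an ancestor of $u$. An eigenvariable determines the variable
it comes from and the node that carries it. So the equality implies $a'=a$.
Moreover, either $v$ is the root or $\theta_va$ contains an eigenvariable of
$v$, and in both cases $v$ is an ancestor of $u$. Conversely, if $v$ is an
ancestor of $u$, then $\theta_u$ and $\theta_v$ agree on the variables of $a$.
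Hence the moves are the same, and so are their successors.
\end{proof}

\subsection{Traps}

\begin{definition}[Trap]
A set of positions {\em covers} $p$ if $p\le x$ for one of its elements $x$. A
{\em trap} is a finite set $X$ of positions, disjoint from $U$, such that each
move from an element of $X$ has a successor covered by $X$.
\end{definition}

By induction on $h$, every position covered by a trap has value at least $h$.
So its value is $\infty$. A finite union of traps is a trap.

Fix integers $n\ge2$, $d\ge0$ and $m_0,\dots,m_d\ge2$. A system of rank $k\le d$
is {\em admissible} if it has at most $n$ sorts, $n$ rules and $n-k$ atoms,
fewer than $m_k$ atoms of level $k$ are heads of rules and, for each $i<k$,
there are fewer than $m_i-1$ atoms of level $i$. Let
$$W=n^d,\qquad Z_0=4nW,\qquad N_0=Z_0^{m_0},\qquad Z_{i+1}=N_i^2,\qquad
N_{i+1}=(N_iZ_{i+1})^{m_{i+1}}$$
so that
\begin{equation}\label{eqN}
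N_k=\prod_{i\le k}Z_i^{m_i\cdots m_k}=Z_0^{3^km_0\cdots m_k}
\end{equation}

A state has {\em weight at most $w$} if, for all $i$, each node of level $i+1$
has at most $2nN_iw$ children. We use the same expression for positions and
sets of positions whose states have this property.

A state of rank $i$ and weight at most $W$ has at most $Z_i/2n$ nodes. This
holds for $i=0$, and the induction step is
$$1+WN_iZ_i\le Z_0N_iZ_i/2n\le N_i^2/2n$$
where we use $N_i\ge Z_i^2\ge Z_0Z_i$. Hence, in an admissible system, a position
of weight at most $W$ whose atom has level $i$ has fewer than $Z_i$ moves. Also,
counting labelled trees, there are at most $(4n)^{Z_d}$ states of each rank
with weight at most $W$. We let
$$B=(5n)^{Z_d}\ge(4n)^{Z_d}+2,\qquad H_k=B^{(2n)^k}$$

\begin{proposition}[Pruning]\label{prune}
In an admissible system of rank $k$, let $X$ be a trap of weight at most $W$
that covers a root position $(T,a)$. Then $X$ contains a trap that covers
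$(T,a)$, has at most $N_k$ elements, and has exactly one element with atom $a$.
\end{proposition}

\begin{proof}
Take as vertices one element from each equivalence class of maximal elements of
$X$. For each vertex $x$ and each move from $x$, draw an edge to one vertex that
is above a successor of this move. Let $x_0$ be a vertex above $(T,a)$, and $X'$
the set of vertices reachable from $x_0$. This is a trap covering $(T,a)$.

When a move is played, the old and the new goal nodes are both ancestors of the
new leaf. So, if both have level at most $i$, they have the same ancestor of
level $i$. Consider a path from $x$ to $x'$ such that $x$ and $x'$ have the same
atom, of level $i$, and no vertex of the path has an atom of higher level.
Composing the maps along the path gives $x\le x'$, and so $x=x'$ by maximality.
For $i=k$, this shows that $x_0$ is the only element of $X'$ with atom $a$.

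Now consider a simple path from $x_0$. Let $c_i$ be the number of its vertices
whose atom is the head of a rule and has level at least $i$, with $c_{k+1}=0$.
Only the last vertex may have an atom that is not a head. The vertices counted
by $c_{i+1}$ cut the path into $c_{i+1}+1$ segments. In each segment, the heads
of level $i$ are distinct, so there are at most $m_i-1$ of them. Hence
$c_i+1\le m_i(c_{i+1}+1)$ and $c_i<m_i\cdots m_k$.

Finally, walk at random from $x_0$, choosing uniformly at each vertex between
stopping and following one of its edges. There are at most $Z_i$ choices at a
vertex whose atom has level $i$, and only one if this atom is not a head. By
(\ref{eqN}), the walk follows a given simple path and stops at its end with
probability at least $1/N_k$. So $X'$ has at most $N_k$ elements.
\end{proof}

\subsection{From long plays to traps}

The next proposition is the main step. Its proof adds subtrees to the root as
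long as the value stays high. Only subtrees of bounded weight are considered,
so this process stops early. The induction hypothesis, applied to a system that
describes the play in a single subtree, then shows that these subtrees are
enough to build a trap.

\begin{proposition}\label{main}
Consider an admissible system of rank $k$ and an upward closed set $U$. Let $p$
be a root position of weight at most $w$, with $w+n^k\le W$. If
$\val(p)\ge H_k$, then $p$ is covered by a trap of weight at most $w+n^k$.
\end{proposition}

\begin{proof}
By induction on $k$. If $k=0$, no rule has a premise. As $\val(p)\ge2$, there is
no move from $p$ and $\{p\}$ is a trap.

Let $k>0$, $H=H_{k-1}$ and $y=n^{k-1}$. An atom of level $k$ is {\em live} if
some position with this atom is outside $U$. We prove the following statement,
for all $U$, $w$ and $p$, by induction on $j$.
\begin{quote}
$(*_j)$ If at most $j$ atoms are live, $w+jy\le W$, and the root position $p$
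has weight at most $w$ and value at least $H^{2j}$, then $p$ is covered by a
trap of weight at most $w+jy$.
\end{quote}
The case $j=n$ is the proposition. The case $j=0$ is vacuous, as all root
positions then have value $0$. Let $j>0$, let $G$ be the set of live atoms and
let $K=H^{2(j-1)}$. The atom of $p$ is in $G$.

For $e\in G$, let $\val_e$ be the value obtained by adding to $U$ all the
positions with atom $e$. A root position $q$ {\em escapes} if $\val_e(q)\ge K$
for some $e\in G$. This property is downward closed. A trap for the enlarged
set is a trap for $U$. So, by $(*_{j-1})$, an escaping position of weight at
most $w+y$ is covered by a trap of weight at most $w+jy$. We may therefore
assume that $p$ does not escape.

Let $\mu(T)=\min_{e\in G}\val(T,e)$. As states only grow during a play, we have
$\val(T,g)\le\val_e(T,g)+\val(T,e)$. Therefore
\begin{equation}\label{eqEscape}
\mbox{if $(T,g)$ does not escape, then }\val(T,g)\le K-1+\mu(T)
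\end{equation}

\medskip\noindent{\em Step 1: adding subtrees.}
Let $T$ be the state of $p$. Let $\cal C$ be the set of states of rank $k-1$ and
weight at most $W$, and $M$ its cardinality. We write $T'+c$ for the state $T'$
where $c$ is attached as a new subtree of the root. As $H\ge B\ge M+2$,
(\ref{eqEscape}) gives
$$\mu(T)\ge H^2K-K+1\ge1+(M+1)HK$$
Take $i\le M$ maximal such that attaching some $i$ distinct elements of $\cal C$
to $T$ yields a state $\hat T$ with $\mu(\hat T)\ge1+(M+1-i)HK$. Let
$\theta=1+(M-i)HK$. Then $\theta\ge1$, $\mu(\hat T)\ge\theta+HK$ and, by
maximality,
\begin{equation}\label{eqSat}
\mbox{if $c\in{\cal C}$ and $\mu(\hat T+c)\ge\theta$, then $c$ is a subtree of
the root of $\hat T$}
\end{equation}

\medskip\noindent{\em Step 2: playing in one subtree.}
We define a {\em derived system}, of rank $k-1$. Delete the sorts of level $k$
and their rules. Give the level $k-1$ to the atoms of level $k$, now called
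{\em exits}, and add a new atom $*$ of level $k-1$. Delete the rules whose head
is an exit outside $G$, and replace each head in $G$ by $*$. Beside each
premise $(\tau,g)$ with $g\in G$, add the premise $(\tau,*)$. This system is
admissible, as it has one more atom and its exits are not heads.

Its positions are the positions $(c,*)$, the exit positions $(c,g)$, which have
no moves, and the others, which we call {\em inner}. If $q$ is an exit or inner
position with state $c$, let $T'+q$ be the position of the original system with
state $T'+c$ and the same goal, an exit being placed at the root of $T'$. Define
$$\varphi(q)=\left\{\begin{array}{ll}
\val(\hat T+q)&\mbox{if $q$ is inner}\\
\mu(\hat T+c)&\mbox{if $q=(c,*)$}\\
\infty&\mbox{if $q$ is an exit position and $\hat T+q$ escapes}\\
0&\mbox{otherwise}
\end{array}\right.$$
This function is antitone. So $U'=\{q\mid\varphi(q)<\theta\}$ is upward closed.
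Let $\val'$ be the corresponding value in the derived system.

We claim that, if $l\ge1$ and $\varphi(q)\ge l+K$, then each move from $q$ has a
successor $q'$ with $\varphi(q')\ge l$. This move is also a move of the original
system, from $\hat T+q$ if $q$ is inner, and from $(\hat T+c,g)$ for some
$g\in G$ if $q=(c,*)$. There it has a successor $\hat T+q''$ of value at least
$l+K-1\ge l$. If $q''$ is inner, or if it is an exit position and $\hat T+q''$
escapes, we take $q'=q''$. Otherwise $q''=(c',g')$, and $g'$ is live because the
value is not $0$. So $(c',*)$ is a successor too, and $\varphi(c',*)\ge l$ by
(\ref{eqEscape}). This proves the claim.

It follows, by induction on $h$, that
\begin{equation}\label{eqVal}
\varphi(q)\ge\theta+hK\quad\mbox{implies}\quad\val'(q)>h
\end{equation}
We apply this to two kinds of root positions of the derived system.
\begin{itemize}
\item For each subtree $c$ of the root of $T$, we have $\hat T+c\le\hat T$. So
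$\varphi(c,*)\ge\theta+HK$ and $\val'(c,*)\ge H$.
\item Call {\em root rule} an original rule whose sort is that of the root of
$T$ and whose head $g$ is in $G$. Its {\em openings} are the positions with a
single node of sort $\tau$ and atom $b$, or atom $*$ if $b\in G$, for each of
its premises $(\tau,b)$. The proof of the claim, applied to the move from
$(\hat T,g)$ with this rule, gives an opening $q$ with
$\varphi(q)\ge\theta+(H-1)K$. So $\val'(q)\ge H$. We choose one such opening for
each root rule.
\end{itemize}
By the induction hypothesis on $k$, each of these positions is covered by a trap
of the derived system, of weight at most $w+y\le W$. By Proposition \ref{prune},
we may assume that each trap of the first kind has exactly one element with
atom $*$, and that each trap of the second kind has at most $N_{k-1}$ elements.
Let $Y$ be the union of all these traps.

\medskip\noindent{\em Step 3: building the trap.}
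Let $T^*$ be the state that has the same root sort as $T$ and whose subtrees at
the root are the states $c$ such that $(c,*)\in Y$. The traps of the first kind
give $T\le T^*$. Each of these states $c$ is in $\cal C$ and satisfies
$\mu(\hat T+c)\ge\theta$, as $Y$ avoids $U'$. So $T^*\le\hat T$ by (\ref{eqSat}).

The root of $T^*$ has at most $2nN_{k-1}w+nN_{k-1}$ children. Even with one more
child, this is at most $2nN_{k-1}(w+1)$. Hence $T^*$, and $T^*+q$ for each inner
or exit position $q\in Y$, have weight at most $w+y$.

If $q\in Y$ is an exit position, then $\varphi(q)\ne0$. So $\hat T+q$ escapes,
and so does $T^*+q$. Thus $T^*+q$ is covered by a trap $X_q$ of weight at most
$w+jy$. Let
$$X=\{(T^*,g)\mid g\in G\}\ \cup\ \{T^*+q\mid q\in Y\mbox{ inner}\}\ \cup
\bigcup_{q\in Y\ \mathrm{exit}}X_q$$
This set covers $p$ and has weight at most $w+jy$. It avoids $U$, because
$T^*\le\hat T$ implies that the positions in its first two parts have value at
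least $\theta$. It also has the two following properties.
\begin{itemize}
\item[(a)] If $Y$ covers an inner or exit position $q'$, then $X$ covers $T^*+q'$.
\item[(b)] If $Y$ covers $(c',*)$, then $T^*+c'\le T^*$, and so $X$ covers
$(T^*+c',g)$ for all $g\in G$.
\end{itemize}

It remains to consider the moves from the first two parts of $X$. A move from
$T^*+q$, with $q$ inner, is a move from $q$ in the derived system, where it has
a successor covered by $Y$. If this successor is an inner or exit position, we
use (a). If it is $(c',*)$, it comes from a premise $(\tau,g)$ with $g\in G$.
Then $(T^*+c',g)$ is a successor of the original move, and we use (b).

A move from $(T^*,g)$ at the root uses a root rule. We argue in the same way
with its chosen opening, which is covered by $Y$. Any other move from $(T^*,g)$
takes place in a subtree $c$, and is a move from $(c,*)\in Y$. We argue in the
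same way again, noting that the state obtained by replacing $c$ with its
extension $c'$ in $T^*$ is included in $T^*+c'$. Hence $X$ is a trap.
\end{proof}

\begin{theorem}\label{upper}
Every provable positive formula $A$ has a proof of height at most
$\exp_3(O(|A|))$ and size at most $\exp_4(O(|A|))$. By Theorem \ref{lower}, both
bounds are optimal up to the constant factor in front of $|A|$.
\end{theorem}

\begin{proof}
Let $d$ be the rank of the system of $A$ and $a_i$ its number of atoms of level
$i$. This system is admissible for $n=2|A|$ and $m_i=a_i+2$. We have $d\le n$ and
$$m_0\cdots m_d\le2^{(a_0+1)+\dots+(a_d+1)}\le2^{n+1}$$
By (\ref{eqN}), $\log Z_d\le\log N_d\le3^d2^{n+1}\log(4n^{d+1})=2^{O(n)}$. Hence
$$\log H_d=(2n)^dZ_d\log(5n)\le\exp_2(O(n))$$

The initial position has weight $0$. If its value were at least $H_d$,
Proposition \ref{main} would give a trap covering it, and $A$ would not be
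provable, by Proposition \ref{system}. So $A$ has a proof of height less than
$H_d$. In this proof, each variable has at most $n$ arguments and each argument
begins with at most $n$ abstractions, so the size is at most $n^{O(H_d)}$.
\end{proof}

The erasure of this proof is generated by a regular tree grammar with one rule.
So the bound on grammars in Theorem \ref{lower} is optimal in the same sense.

\section{A formula that has only large grammars}\label{sec:tower}

We now turn to grammars that generate all the schemes. The formula of this
section has a proof of height $2$. But its other proofs can build an arbitrary
tree of depth at most $k$ and then inspect it.

\begin{definition}[The formula $E_k$]
For $1\le j\le k$, let
$$\begin{array}{lllllll}
\h{leave}_j^0&=&(X\ra R_{j-1})\ra R_j&\quad&
\h{close}_j^0&=&(\h{leave}_j^0\ra P_{j-1})\ra P_j\\[2pt]
\h{leave}_j^1&=&(X\ra X\ra R_{j-1})\ra R_j&&
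\h{close}_j^1&=&(X\ra\h{leave}_j^1\ra P_{j-1})\ra P_j
\end{array}$$
$$\h{open}_j=\big(\fa P_j\fa R_j~(\h{open}_{j+1}\ra\h{close}_j^0\ra
\h{close}_j^1\ra(R_j\ra R_{j-1})\ra P_j)\big)\ra P_{j-1}$$
where the hypothesis $\h{open}_{k+1}$ is omitted. The formula $E_k$ is
$$\fa X\fa P_0\fa R_0~(\h{open}_1\ra(R_0\ra P_0)\ra R_0\ra P_0)$$
\end{definition}

This formula is positive and has size $O(k)$. Each hypothesis has at most one
premise, so a proof has a single branch.

In the rest of this section, a {\em tree} is ordered, has depth at most $k$, and
has a bit on each node other than the root. A {\em homomorphism} preserves the
root, the parent relation and the bits, but not necessarily the order. To two
trees $T$ and $T'$ we associate a sequence of pieces. First traverse $T$ depth
first, using $\h{open}_j$ on entering a node of depth $j$ and $\h{close}_j^b$ on
leaving it, where $b$ is its bit. Then use $R_0\ra P_0$. Then traverse $T'$ in
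the same way with $R_j\ra R_{j-1}$ and $\h{leave}_j^b$. Finally use $R_0$. Let
$z(T,T')$ be the shape of the term that has this sequence of head variables,
each followed by the abstractions of its premise.

\begin{proposition}\label{homo}
The word $z(T,T')$ is the shape of a proof of $E_k$ if and only if there is a
homomorphism from $T'$ to $T$.
\end{proposition}

\begin{proof}
The shape of a proof determines its sequence of pieces. Indeed, at a goal $P_j$,
the argument of the head variable begins with at least five abstractions for
$\h{open}_{j+1}$, with $b+1$ for $\h{close}_j^b$, and with none for
$R_0\ra P_0$. At a goal $R_j$, it begins with $b+1$ abstractions for
$\h{leave}_j^b$ and with none for $R_{j+1}\ra R_j$, and the hypothesis $R_0$ has
no argument.

The first part of the sequence can be played in exactly one way. It creates a
pair of eigenvariables $P_j,R_j$ for each node of $T$ of depth $j>0$. It links
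the variable $R_j$ of this node to the variable $R_{j-1}$ of its parent by the
hypotheses $R_j\ra R_{j-1}$ and $\h{leave}_j^b$, where $b$ is the bit of the
node. In the second part, Prover therefore walks in $T$. He may enter any child
of the current node, and he may return to the parent only with the bit of the
current node. The walks that follow the traversal of $T'$ are exactly the
homomorphisms from $T'$ to $T$.
\end{proof}

\begin{theorem}\label{tower}
For all sufficiently large $k$, each context-free grammar that generates the
set of shapes of the proofs of $E_k$ has size at least $\tow(k-1)$. So has each
context-free grammar that generates the set of schemes of $E_k$.
\end{theorem}

\begin{proof}
The second statement follows from the first and from Proposition \ref{erasure},
as forgetting variable names in the rules does not increase their size.

We define sets ${\cal F}_j$ of $\tow(j)$ trees of depth $j$, with no homomorphism
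between distinct elements. The set ${\cal F}_0$ contains the tree with one node.
If ${\cal F}_j=\{T_1,\dots,T_N\}$, then ${\cal F}_{j+1}$ contains, for each
$\beta\in\{0,1\}^N$, the tree $T_\beta$ with subtrees $T_1,\dots,T_N$, where the
root of $T_i$ receives the bit $\beta_i$. A homomorphism from $T_\gamma$ to
$T_\beta$ must send each $T_i$ to $T_i$, and so $\gamma=\beta$. By induction, the
trees of ${\cal F}_j$ have $O(\tow(j))$ nodes.

Let $N=\tow(k-1)$ and write $z(\beta,\gamma)$ for $z(T_\beta,T_\gamma)$, with
$T_\beta,T_\gamma\in{\cal F}_k$. By Proposition \ref{homo}, this word is the
shape of a proof if and only if $\beta=\gamma$. Call {\em template} the word
$z(1\dots1,1\dots1)$. It has length $\ell=O(N^2)$. Each of its $2N$ steps
$\h{close}_1^1$ and $\h{leave}_1^1$ contributes two consecutive letters
$\lambda$. We call the first {\em marked} and the second {\em optional}. The word
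$z(\beta,\gamma)$ is obtained from the template by deleting the optional letter
number $i$ when $\beta_i=0$, and number $N+i$ when $\gamma_i=0$.

Take a grammar of size $g$ for the shapes. By splitting its rules, we get an
equivalent grammar with at most $g$ non-terminals and right hand sides of
length at most $2$. For each $\beta$, choose a derivation tree of
$z(\beta,\beta)$. Go down from its root, always to a child with the largest
number of marked letters, until this number is less than $N$. It is then at
least $N/2$. The node reached carries a non-terminal $s_\beta$. The first and
last letters of its yield delimit an interval $J_\beta$ of the template.

This interval contains at least $N/2-1$ and at most $N$ optional letters, whose
numbers are consecutive. So it never contains both number $i$ and number $N+i$.

Suppose that $s_\beta=s_\gamma$ and $J_\beta=J_\gamma$. In the derivation of
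$z(\beta,\beta)$, replace the selected subtree by that of $z(\gamma,\gamma)$. We
get a word $z(\beta',\beta'')$ whose optional letters follow $\gamma$ inside the
interval and $\beta$ outside. As this word is generated by the grammar,
$\beta'=\beta''$. Hence $\beta_i=\gamma_i$ whenever the interval contains the
optional letter number $i$ or $N+i$.

Thus at most $2^{N/2+1}$ of the $2^N$ vectors $\beta$ share the same pair
$(s_\beta,J_\beta)$. There are at most $g\ell^2$ pairs. So
$g\ge2^{N/2-1}/\ell^2$, which exceeds $N$ when $k$ is large.
\end{proof}

The same bound applies to any other notion of scheme, provided that the shapes
of the schemes are exactly those of the proofs. A tower of linear height is
also sufficient. This is the idea of the construction of \cite{DJ}, and we
check it in our notation for completeness.

\begin{proposition}
The schemes of a positive formula of size $n$ are generated by a regular tree
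grammar of size $\tow(O(n))$.
\end{proposition}

\begin{proof}
Consider the system of the formula, of rank $d\le n$. The equivalence class of a
state is determined by the sort of its root and the set of classes of the
subtrees of its root. So the numbers $t_i$ of classes of rank $i$ satisfy
$t_0\le n$ and $t_{i+1}\le n2^{t_i}$. The class of a position is determined by
its atom and by the classes of the subtrees at the ancestors of its goal node.
Hence there are $\tow(O(n))$ classes of positions.

Equivalent positions have moves with the same rules and equivalent successors.
Take one non-terminal for each class. For each move, take a production that
writes the canonical variable of its rule, applied to the non-terminals of its
successors, each under the abstractions of its premise. A start rule writes the
initial abstractions. By Propositions \ref{erasure} and \ref{system}, this
grammar generates the schemes.
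\end{proof}

\section{Positive types in System F}

As observed in \cite{bracket,DJ}, when each type variable $X$ is read as the
atom $\varepsilon(X)$, the $\beta$-normal $\eta$-long inhabitants of a positive
type of System F are the proofs of the corresponding formula. Thus the upper
bounds apply to these types. Conversely, $A_r$ and $E_k$ are closed formulae
whose atoms all have the form $\varepsilon(X)$, that is, closed positive types.
So the lower bounds apply too.

For instance, the largest size of a smallest long normal inhabitant, over the
inhabited positive types of size at most $n$, is $\exp_4(\Theta(n))$. For
comparison, the type $\fa X~(X\ra(X\ra X)\ra X)$ of natural numbers has an
inhabitant of size $4$ and a grammar with three rules.

\section*{Conclusion}

The nesting of positive quantifiers has different effects on the two tasks we
have considered. To describe all the schemes, a context-free grammar must
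distinguish a tower of contexts, and only the constant factor in the height of
this tower can be improved. To find one proof, it is enough to consider
subtrees of doubly exponential size, and to apply the pigeonhole principle to
them. The formula $A_r$ shows that this use of the pigeonhole principle cannot
be avoided.

Our bounds concern long normal proofs in minimal logic. We have not considered
other connectives, nor proofs with cuts, which may be much shorter.

\end{document}
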